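\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bk}{\mathbf{k}}

\title{Cheap Talk in Large Electorates:\\ A Square-Root Law for Turnout and Assessment Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study costly voting on two alternatives when citizens with private preferences can communicate before they vote. For a Poisson electorate of expected size $n$ with a common voting cost, we determine the exact limit of the set of winning probabilities and turnouts that arise in communication equilibria, with or without an initial lead for one alternative. The largest expected turnout is of order $\sqrt n$, and we compute the constant. We apply this to Assessment Voting, in which a subsidized random group votes first and sincerely. If the group is small relative to $\sqrt n$, there are equilibria in which the minority wins with probability tending to one. If it is large relative to $\sqrt n$, this probability tends to zero in all equilibria. In between, we obtain the worst case explicitly. Finally, if a group of random size is drawn \emph{after} the general vote, a size independent of $n$ protects the majority in large electorates, whatever citizens know about each other.
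\end{abstract}

\section{Introduction}

What remains of the theory of costly voting once citizens can talk to each other? In the standard model, each citizen decides alone whether her chance of being pivotal justifies the cost of voting. When there is enough uncertainty about the other citizens, few people vote \citep{PR85,M98}. With a common cost and a known distribution of preferences, the minority in a large electorate wins as often as the majority \citep{GG,TY}. Real elections, however, are preceded by polls, canvassing and pledge drives. An organizer who knows the supporters of each side can arrange a close race, in which everybody asked to vote has a reason to do so. But the organizer must first learn who the supporters are, and they may prefer not to tell.

The question is especially pressing for \emph{Assessment Voting} (AV), proposed by \citet{GMT17}. Under AV, a random \emph{Assessment Group} (AG) is paid to vote first. Its votes are published, all other citizens may then vote at their own expense, and the majority of all votes decides. The authors show that a sufficiently large first-round lead deters all further voting, and that the required lead does not depend on the size of the electorate. A group of fixed size therefore selects the majority's alternative with high probability. They also suggest that AV, because it relies on actual votes, should be less exposed to manipulation through polls and cheap talk. Their model does not include communication.

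In this paper we add communication to that model. Citizens may report their preferences to a mediator, lie, or stay silent. The mediator can make private recommendations, but can neither pay nor compel anybody. We obtain three main results.

First, we characterize all communication equilibria of a large election in terms of the winning probability and the expected turnout of each side (Theorem~\ref{thm:main}). The characterization covers ordinary one-round voting as well as voting after an initial lead. With $n$ citizens on average and a voting cost $c$ that is small enough, the largest expected turnout in an ordinary election is asymptotically
\[
\frac1c\sqrt{\frac{n}{2\pi}}.
\]
Communication thus removes the bound on absolute turnout, but the turnout rate still vanishes.

Second, we determine how large AG must be when its members vote sincerely (Theorem~\ref{thm:AV}). With a group of any fixed size, there are equilibria in which the \emph{minority} wins with probability tending to one. The critical size is of order $\sqrt n$, and at this scale we compute the minority's largest winning probability.

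Third, we show that a bounded group suffices again if the two rounds are reversed and the size of the group is random (Theorem~\ref{thm:reverse}). This holds even if the mediator knows every citizen's preference.

The square root comes from the following comparison. A citizen who identifies herself risks being asked to vote. She accepts this risk only if her report raises her side's chance of winning by at least her expected cost. The effects of $n$ independent reports add up to at most order $\sqrt n$, and so must the costs. This reasoning is familiar from the theory of public goods and of pivotal players \citep{MP,AS}. Our main contribution is the exact converse. Without transfers, the mediator must make those asked to vote willing to do so, keep all others at home, and deter citizens from posing as supporters of the other side in order to spoil its mobilization. We show that, once ties are accounted for, these requirements add just two inequalities.

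Two papers on communication are closest to ours. \citet{P14} studies correlated equilibria of turnout games in which party membership is known. For a wide range of costs he finds turnout of at least twice the size of the minority.\footnote{See \citet{PP} for an experiment on communication among voters.} Our results show that turnout proportional to the electorate cannot be sustained when preferences are private and independent. \citet{BP} study honest and obedient mechanisms for a single group whose members have private costs and must reach a participation threshold. The pledge drive in Proposition~\ref{prop:finite} resembles their volunteer-based organization, but it must also withstand an opposing group. Initial leads are analyzed further by \citet{GMT21}. The idea that rare events can dominate voters' calculations, which our construction uses, also appears in work on persuasion \citep{HL}. To our knowledge, the limit set of communication equilibria of a costly election with private preferences has not been determined before.

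Section~\ref{S:model} presents the model and Section~\ref{S:analysis} analyzes its equilibria. Section~\ref{S:welfare} turns to welfare and to the reversed procedure. Section~\ref{S:ext} treats electorates of known size, private costs and aggregate uncertainty. Section~\ref{S:concl} concludes. Appendix~A contains the proofs for Sections~\ref{S:analysis} and~\ref{S:welfare}, and Appendix~B those for Section~\ref{S:ext}.

\section{Model}\label{S:model}

\subsection{Set-up}

We use the environment of \citet{GMT17}. There are two alternatives, $A$ and $B$. Each citizen independently prefers $s\in\{A,B\}$ with probability $p_s$, in which case we say that her type is $s$. Types are private. The probabilities are commonly known and satisfy $p_A+p_B=1$ and $0<\delta:=p_A-p_B<1$. A citizen obtains utility $1$ if her preferred alternative wins and $0$ otherwise. Voting costs $c\in(0,1/2)$. The parameters $c$ and $p_A$ are fixed in all limits.

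\subsection{Two-round voting with communication}

In the first round, the $N_1$ members of AG are reimbursed for voting. As in \citet{GMT17}, we assume that they vote for their preferred alternative. The lead $D$ of $A$ is then a sum of $N_1$ independent $\pm1$ variables with mean $\delta$. Its realization $d$ is published.

The numbers $N_A$ and $N_B$ of second-round citizens of each type are independent Poisson variables with means $n_s:=np_s$. We write $\bN=(N_A,N_B)$. From the viewpoint of any such citizen, the numbers of other citizens have this same distribution \citep{M98}. The second round has three steps.
\begin{enumerate}
\item Each citizen privately sends one report, $A$ or $B$, to a mediator, or stays silent. The mediator observes only the reports.
\item Given $k_s$ reports for each $s$, the mediator draws integers $0\le V_s\le k_s$ from a commonly known joint lottery that depends on $(k_A,k_B)$ and $d$. It \emph{calls} $V_s$ of the citizens who reported $s$, chosen uniformly at random. Each citizen learns only whether she is called.
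\item All second-round citizens, whether called or not, simultaneously vote for $A$, vote for $B$, or abstain.
\end{enumerate}
The alternative with more votes over both rounds wins, and a fair coin breaks ties. With $d=0$, the second round is an ordinary voluntary election preceded by communication.

\subsection{Equilibrium concept and information}

A mediator is a \emph{communication equilibrium} if the following strategy is a best response to itself: report your type, vote for it if called, and abstain otherwise. A deviation may combine silence or a false report with any voting behavior.

This form of mediation is general, by the usual revelation argument \citep{M82,F86}. Take a type-symmetric equilibrium of any anonymous and costless conversation held before the vote, with public or private messages and any number of stages, from which a citizen can stay away unnoticed. A mediator can simulate the conversation on behalf of those who report, and call those who would have voted. Nobody votes against her preference, since abstaining is strictly better. Every deviation against this mediator was available in the conversation, so the mediator is a communication equilibrium with the same outcome. In particular, the equilibria without communication, which exist by \citet{M98}, are communication equilibria.

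When all citizens are honest and obedient, the final margin of $A$ is
\[
Z=d+V_A-V_B .
\]
Let $Z_A=Z$, $Z_B=-Z$ and $W_s=\one\{Z_s>0\}+\frac12\one\{Z_s=0\}$. We are interested in
\[
\beta:=\E[W_B]\qquad\text{and}\qquad T_s:=\E[V_s],
\]
the probability that the minority's alternative wins and the expected turnout of side $s$.

\section{Analysis of Assessment Voting}\label{S:analysis}

We first fix the lead $d$, and then let AG generate it.

\subsection{Second voting round}

Incentives depend on two quantities:
\[
J_s:=\E[(N_s-n_s)W_s],\qquad G_s:=\tfrac12\,\E\big[V_s\one\{Z_s\in\{0,1\}\}\big].
\]
They measure the total effect on the outcome of the reports and of the votes of side $s$, respectively.

\begin{lemma}\label{lem:IC}
(i) In every communication equilibrium, for $s=A,B$,
\begin{equation}\label{eq:nec}
J_s\ge cT_s,\qquad G_s\ge cT_s,\qquad
\E\big[(N_s-V_s)\one\{Z_s\in\{-1,0\}\}\big]\le 2c(n_s-T_s).
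\end{equation}
(ii) Consider a mediator for which $|Z|\ne2$ whenever somebody is called. It is a communication equilibrium if, for $s=A,B$ and for both events $E=\{Z\in\{-1,0\}\}$ and $E=\{Z\in\{0,1\}\}$,
\begin{gather}
G_s\ge cT_s,\qquad J_s\ge 2G_s-cT_s,\label{eq:suf1}\\
\Pb(E)\le2c,\qquad \E[(N_s-V_s)\one_E]\le2c(n_s-T_s).\label{eq:suf2}
\end{gather}
\end{lemma}

The lemma already shows what it takes to overturn a lead in an electorate of given size.

\begin{proposition}\label{prop:finite}
Let $d\ge2$.

(i) In every communication equilibrium, $J_B\ge cd\beta$ and
\[
\beta\le\exp\Big(-\frac{c^2d^2}{2(n_B+cd)}\Big).
\]

(ii) Let $m\ge d+3$ be an integer such that
\[
\E[N_B\mid N_B\ge m]\ge n_B+c(d+3)\quad\text{and}\quad \Pb(N_B\ge m-1)\le\frac{d+1}{d+3}.
\]
Then there is a communication equilibrium in which no second-round supporter of $A$ votes, and $B$ wins if and only if $N_B\ge m$.
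\end{proposition}

Part (i) says that, conditional on winning, the minority must on average exceed its expected size by $cd$. Since its size fluctuates by about $\sqrt{n_B}$, this is a weak requirement unless $d$ is at least of order $\sqrt n$. The equilibrium in part (ii) is a pledge drive. If at least $m$ citizens sign up for $B$, the organizer calls $d+1$ or $d+3$ of them, without saying which number was drawn. Otherwise nobody is called.

For example, take $c=0.01$ and $\delta=0.05$. \citet[Table~2]{GMT17} obtain an error probability of at most $1\%$ with $N_1=45{,}769$, which gives a lead of about $2{,}288$. Let $n$ be five million, and let $m$ lie $2.5$ standard deviations below $n_B$. By the normal approximation, the conditional excess in part (ii) is about $27$, while $c(d+3)$ is about $23$. The minority then wins with probability about $99\%$.

We now describe all equilibria. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
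\[
I(x):=\varphi(\Phi^{-1}(x)),\quad I(0)=I(1)=0,\qquad
\|t\|:=\sqrt{\frac{t_A^2}{p_A}+\frac{t_B^2}{p_B}}\quad\text{for }t=(t_A,t_B).
\]
The function $I$ is continuous, concave and symmetric about $1/2$, where it equals $1/\sqrt{2\pi}$. The ratio $I(x)/x$ decreases strictly from $\infty$ to $0$. Let $\mathcal O_n(d)$ be the set of triples $(\beta,T_A/\sqrt n,T_B/\sqrt n)$ that arise in communication equilibria.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, and let $d_n\ge0$ be integers with $d_n/\sqrt n\to\lambda\in[0,\infty)$. Then $\mathcal O_n(d_n)$ converges in Hausdorff distance to the set $\mathcal K(\lambda)$ of all $(\beta,t_A,t_B)\in[0,1]\times\mathbb R_+^2$ such that, for some $0\le\tau\le\min\{\beta,1-\beta,c\}$,
\begin{align}
c\,\|t\|&\le\tfrac12\big[I(\beta-\tau)+I(\beta+\tau)\big],\label{eq:a}\\
t_B&\ge 2c\,t_A+\lambda(\beta+\tau),\label{eq:b}\\
2c\,t_B&\le t_A+\lambda\min\{2c,\beta+\tau\}.\label{eq:c}
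\end{align}
\end{theorem}

Here $2\tau$ stands for the probability of a tie. Inequality~\eqref{eq:a} makes citizens willing to come forward. The two sides draw on a common budget, because an outcome that is more sensitive to the size of one side must be less sensitive to the size of the other. Inequalities~\eqref{eq:b} and~\eqref{eq:c} make them willing to vote. They require each side to face enough opposing votes, including those of AG, for its voters to be pivotal often enough.

Our mediator normally lets $B$ win when a weighted difference of the numbers of reports is high. With a vanishing probability, it instead stages a close race with a very large turnout. A citizen who is called considers such a race likely, and so she votes. A citizen who is not called considers it unlikely.

For ordinary elections, the theorem takes a simple form.

\begin{corollary}\label{cor:turnout}
Let $d=0$. The limit set is given by $c\|t\|\le I(\beta)$, $t_B\ge2ct_A$ and $t_A\ge2ct_B$. In particular, every $\beta\in[0,1]$ is a limit of equilibrium winning probabilities. The supremum of $T_A+T_B$ over communication equilibria is
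\[
\frac{\gamma+o(1)}{c}\sqrt{\frac n{2\pi}},\qquad\text{where}\quad
\gamma=\begin{cases}1&\text{if }2c\le p_B/p_A,\\[1mm]
\dfrac{1+2c}{\sqrt{1/p_A+4c^2/p_B}}&\text{otherwise.}\end{cases}
\]
\end{corollary}

Next, let $\bar\beta_n(d)$ be the supremum of $\beta$ over communication equilibria. For $0<x<\infty$, let $b(x)\in(0,1)$ be the unique solution of
\[
I(b)=x\,b,
\]
and put $b(0)=1$ and $b(\infty)=0$.

\begin{corollary}\label{cor:lead}
For any integers $d_n$ with $d_n/\sqrt n\to\lambda\in[0,\infty]$, we have $\bar\beta_n(d_n)\to b(c\lambda/\sqrt{p_B})$.
\end{corollary}

\subsection{First voting round}

A communication equilibrium is played after each realization of $D$. Under AV, the worst-case probability that $B$ wins is therefore $\E[\bar\beta_n(D)]$.

\begin{theorem}\label{thm:AV}
Suppose that the members of AG vote sincerely and that $N_1/\sqrt n\to\nu\in[0,\infty]$ as $n\to\infty$. Then
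\[
\E[\bar\beta_n(D)]\longrightarrow b\Big(\frac{c\,\delta\,\nu}{\sqrt{p_B}}\Big).
\]
In particular, if $\nu=0$, there are communication equilibria in which $B$ wins with probability tending to one. Alternative $A$ wins with probability tending to one, uniformly over communication equilibria, if and only if $\nu=\infty$.
\end{theorem}

To hold the worst-case error to $\varepsilon\in(0,1)$, the group must thus have asymptotic size
\[
\frac{I(\varepsilon)}{\varepsilon}\cdot\frac{\sqrt{p_B\,n}}{c\,\delta}.
\]
The first factor is about $1.75$ for $\varepsilon=0.1$ and $2.67$ for $\varepsilon=0.01$. Note that general abstention remains an equilibrium whenever $d\ge2$. What communication removes is its uniqueness, on which the guarantee of AV rests.

\section{Welfare Analysis}\label{S:welfare}

We measure welfare by expected total utility, net of all voting costs, divided by the expected population. Let $N_1=o(n)$. We have $\E[N_sW_s]=n_s\E[W_s]+J_s$ and $cT_s\le J_s\le\sqrt{n_s}$. Hence welfare under AV equals
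\begin{equation}\label{eq:welfare}
p_A-\delta\,\Pb(B\text{ wins})+o(1),
\end{equation}
uniformly over communication equilibria. The two one-round benchmarks in \citet{GMT17} have limits $1/2$ (voluntary voting without communication) and $p_A-c$ (compulsory voting). By Theorem~\ref{thm:AV}, a group of fixed size has worst-case welfare tending to $p_B<1/2$. A group with $N_1/\sqrt n\to\infty$ and $N_1=o(n)$ attains $p_A$ in the limit, but the total subsidy is then unbounded.

The subsidy can be kept bounded by not giving the mediator a known lead to aim at. Fix positive integers $m_0$ and $m_1$, and let the whole electorate be Poisson with mean $n$. \emph{Reversed AV} works as follows.
\begin{enumerate}
\item All citizens may vote simultaneously, at their own expense.
\item After the polls close, $M$ is drawn uniformly from $\{m_0+1,\dots,m_0+m_1\}$, and $M$ abstainers are drawn uniformly at random (all of them, if there are fewer). They are reimbursed and vote sincerely, which is weakly dominant for them.
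\item The majority of all votes decides, and a fair coin breaks ties.
\end{enumerate}
Every citizen still has the right to cast exactly one vote.

We now allow citizens to receive any information before Step~1, as long as it is independent of the lotteries in Step~2. Let $V_s\le N_s$ be the number of citizens of type $s$ who vote for $s$ in Step~1. Given $(\bN,V_A,V_B)$, let $\Delta_s$ be the fall in the winning probability of $s$ if one of them abstains instead. We call a distribution of $(V_A,V_B)$ given $\bN$ \emph{obedient} if
\begin{equation}\label{eq:obedient}
\E[V_s(\Delta_s-c)]\ge0\qquad\text{for }s=A,B.
\end{equation}
This says only that voters do not gain on average by abstaining. It holds in every communication equilibrium. It also holds in every Bayes correlated equilibrium \citep{BM}, where the mediator observes all types directly.

\begin{theorem}\label{thm:reverse}
Fix $\varepsilon\in(0,1)$ and integers $m_0\ge2\delta^{-2}\ln(1/\varepsilon)$ and $m_1>1/(c\delta)$. Under Reversed AV, as $n\to\infty$ and uniformly over obedient distributions, expected turnout in Step~1 tends to zero and $B$ wins with probability at most $\varepsilon+o(1)$.
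\end{theorem}

Formula~\eqref{eq:welfare} applies again. In large electorates, Reversed AV therefore beats both benchmarks in every equilibrium if $\varepsilon<\min\{1/2,c/\delta\}$. For $c=0.01$, $\delta=0.05$ and $\varepsilon=0.01$, the theorem calls for at most $5{,}686$ reimbursed voters.

\section{Extensions}\label{S:ext}

We examine three assumptions of the model. The first is that a silent citizen goes unnoticed. Suppose instead that there are exactly $n$ citizens with independent types, all known to the mediator. Silence is then just another message, so we require everybody to report $A$ or $B$. A citizen can still avoid being recruited by her own side if she poses as an opponent, and this is enough for the square-root law.

\begin{proposition}\label{prop:fixed}
With exactly $n$ citizens, all of whom must report, Theorem~\ref{thm:main} holds with $\|t\|$ replaced by
\[
\|t\|':=\frac{p_B|t_A|+p_A|t_B|}{\sqrt{p_Ap_B}}.
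\]
\end{proposition}

In this version no trusted mediator is needed when $c$ and $p_A$ are rational. Indeed, \citet{G04} shows that in a finite Bayesian game with at least five players, rational parameters and a full-support prior, the communication equilibrium outcomes are exactly the sequential equilibrium outcomes of unmediated cheap-talk extensions.

The second assumption is the common cost. An upper bound on turnout survives with private costs and with any procedure. Its proof adapts the argument of \citet{MP} and \citet{AS}.

\begin{proposition}\label{prop:costs}
Let there be exactly $n$ citizens. Each privately knows her type and her cost $c_i>0$, and these pairs are i.i.d.\ across citizens. Consider any procedure for communicating and voting that has no transfers, uses no information on types or costs other than the citizens' actions, and lets each citizen either vote once or abstain at no cost. In every Bayes--Nash equilibrium and for every $x>0$, expected turnout is at most
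\[
n\,\Pb(c_i\le x)+\frac12\sqrt{\frac{n}{p_B}\,\E\big[c_i^{-2}\one\{c_i>x\}\big]} .
\]
For a fixed distribution of types and costs, turnout is therefore $o(n)$. It is $O(\sqrt n)$ if costs are bounded away from zero.
\end{proposition}

The third assumption is that the distribution of preferences is known. Return to the common cost, and let $\Gamma_A$ and $\Gamma_B$ be independent Gamma variables with mean one and shapes $hp_A$ and $hp_B$. Nobody observes them. Given their values, the $N_s$ are independent Poisson variables with means $n_s\Gamma_s$. The underlying share of $A$-supporters then has a Beta distribution with mean $p_A$ and variance $p_Ap_B/(h+1)$. Citizens update on their own presence and type, so a citizen of type $s$ weights the prior by $\Gamma_s$.

\begin{proposition}\label{prop:aggregate}
Let $n$ and $h$ tend to infinity at any relative speed, and put $\tilde n=nh/(n+h)$. For exogenously given leads, Theorem~\ref{thm:main} and Corollaries~\ref{cor:turnout} and~\ref{cor:lead} hold with the scale $\sqrt n$ replaced by $\sqrt{\tilde n}$.
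\end{proposition}

The scale of mobilization is thus the reciprocal of the relative error with which the size of each side can be predicted. The better the prediction, the larger the lead that an organized minority can overturn.

\section{Conclusion}\label{S:concl}

In the Poisson model with private preferences and a common cost, communication raises the largest equilibrium turnout from a constant to order $\sqrt n$. The same scale separates the leads that a minority can overturn from those that it cannot. To withstand communication, Assessment Voting needs a group that grows at least at this rate. Alternatively, a group of bounded and random size can be drawn after everybody else has had the opportunity to vote.

Our results describe the set of equilibria and do not say which one a society will play. We have also kept the assumption that the first round of AV is sincere. Strategic behavior in that round, and the exact limit set with private costs, are not settled here.

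\appendix
\section*{Appendix A}

Throughout, $s'$ is the alternative other than $s$, and $e_s$ is the unit vector in coordinate $s$.

\begin{proof}[Proof of Lemma~\ref{lem:IC}]
The Poisson distribution satisfies $n_s\E[f(\bN+e_s)]=\E[N_sf(\bN)]$ for every bounded $f$. Consider a citizen of either type who reports $s$. Let $Z$ be the margin that would result if she voted for $s$ exactly when called. Given the reports and $V_s$, she is called with probability $V_s/k_s$. For any event $E$ defined by $Z$, she therefore assigns probabilities
\begin{equation}\label{eq:beliefs}
\frac{\E[V_s\one_E]}{n_s}\qquad\text{and}\qquad\frac{\E[(N_s-V_s)\one_E]}{n_s}
\end{equation}
to ``called and $E$'' and to ``not called and $E$''. A silent citizen assigns probability $\Pb(E)$ to $E$.

We normalize payoffs by subtracting $\E[W_s]$ from the payoff of type $s$. Silence followed by abstention then yields $0$. By~\eqref{eq:beliefs}, honest and obedient behavior yields
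\begin{equation}\label{eq:honest}
(J_s-cT_s)/n_s .
\end{equation}

(i) The payoff~\eqref{eq:honest} must be non-negative, which is the first inequality. A called citizen of type $s$ who abstains saves $c$, and loses $1/2$ exactly when $Z_s\in\{0,1\}$. An uncalled citizen of type $s$ who votes pays $c$, and gains $1/2$ exactly when $Z_s\in\{-1,0\}$. By~\eqref{eq:beliefs}, these deviations are unprofitable if and only if the second and third inequalities hold.

(ii) Voting against one's type is worse than abstaining, so we disregard it. Conditions~\eqref{eq:suf1} and~\eqref{eq:suf2} imply~\eqref{eq:nec}. An honest citizen thus finds it optimal to obey, and obtains at least $0$. A silent citizen does not gain by voting, because $\Pb(E)\le2c$ for both events. She obtains at most $0$.

Now let a citizen of type $s'$ report $s$. If she always abstains, she obtains
\begin{equation}\label{eq:liar}
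(G_s-J_s)/n_s .
\end{equation}
When she is not called, a vote for $s'$ gains $1/2$ exactly when $Z_s\in\{0,1\}$, which is unprofitable by~\eqref{eq:suf2}. When she is called, voting for $s'$ instead of abstaining moves the margin of $s$ from $Z_s-1$ to $Z_s-2$. This gains $1/2$ exactly when $Z_s\in\{1,2\}$. Since $Z_s\neq2$, it adds at most $(G_s-cT_s)/n_s$, a non-negative number. Her payoff is thus at most
\begin{equation}\label{eq:liarmax}
(2G_s-cT_s-J_s)/n_s ,
\end{equation}
which is non-positive by~\eqref{eq:suf1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
(i) Since $V_B\ge dW_B$, Lemma~\ref{lem:IC} gives $J_B\ge cT_B\ge cd\beta$. Suppose that $\beta>0$, and let $\theta=cd/(n_B+cd)\in(0,1)$. Jensen's inequality for the measure with density $W_B/\beta$ gives the first step in
\[
\beta e^{\theta cd}\le\E\big[W_Be^{\theta(N_B-n_B)}\big]\le e^{n_B(e^\theta-1-\theta)}
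\le\exp\Big(\frac{n_B\theta^2}{2(1-\theta)}\Big)=e^{\theta cd/2}.
\]
This is the stated bound.

(ii) Let $\rho=2c(d+3)/(d+1+4c)$, which lies in $(0,1)$ because $c<1/2$. The mediator never calls citizens who report $A$. With fewer than $m$ reports for $B$, it calls nobody. Otherwise, it sets $V_B=d+1$ with probability $\rho$ and $V_B=d+3$ with probability $1-\rho$. Thus $Z\in\{-1,-3\}$ if somebody is called, $Z=d\geq 2$ otherwise, and $\beta=\Pb(N_B\ge m)$.

The choice of $\rho$ gives $\rho(d+1)=2c(d+3-2\rho)$, that is, $G_B=cT_B$. By assumption, $J_B\ge\beta c(d+3)\ge cT_B$. Also $T_A=G_A=0$, and $J_A=0$ by independence. Hence~\eqref{eq:suf1} holds.

The event $Z\in\{0,1\}$ never occurs. For $E=\{Z\in\{-1,0\}\}$, put $\beta'=\Pb(N_B\ge m-1)$. By assumption, $\rho\beta\le\rho\beta'\le2c$. So $\Pb(E)=\rho\beta\le2c$, $\E[N_A\one_E]=n_A\rho\beta\le2cn_A$, and
\[
\E[(N_B-V_B)\one_E]=\rho n_B\beta'-2G_B\le2c(n_B-T_B).
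\]
Hence~\eqref{eq:suf2} holds, and Lemma~\ref{lem:IC}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d=d_n$ and $\xi_s=(N_s-n_s)/\sqrt{n_s}$. The pair $(\xi_A,\xi_B)$ converges in distribution to two independent standard normal variables. It is bounded in $L^2$, hence uniformly integrable. For a unit vector $\theta\in\mathbb R_+^2$, put
\[
S=\theta_B\xi_B-\theta_A\xi_A .
\]
By~\eqref{eq:nec}, $cT_s\le J_s\le\sqrt{n_s}$, so the sets $\mathcal O_n(d)$ are uniformly bounded. The set $\mathcal K(\lambda)$ is compact. It thus suffices to prove that every subsequential limit of equilibrium triples lies in $\mathcal K(\lambda)$ (Step~1), and that a dense subset of $\mathcal K(\lambda)$ consists of limits of equilibrium triples (Steps~2--4).

\medskip\noindent\textbf{Step 1: The inequalities are necessary.}
Take equilibria whose triples converge to $(\beta,t_A,t_B)$. Passing to a subsequence, let $\Pb(Z=0)\to2\tau$ and $\Pb(Z\in\{-1,0\})\to q$. Then $\Pb(Z<0)\to\beta-\tau$ and $\Pb(Z\le0)\to\beta+\tau$, so $\tau\le\min\{\beta,1-\beta\}$. The last inequality in~\eqref{eq:nec}, for $s=A$, implies
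\[
\Pb(Z\in\{-1,0\})\le2c+T_A/n_A+\E|N_A/n_A-1|=2c+o(1).
\]
Hence $2\tau\le q\le\min\{2c,\beta+\tau\}$, and in particular $\tau\le c$.

From $V_B=V_A+d-Z$ and $d\geq0$ we obtain
\begin{align*}
V_B&\ge V_A\one\{Z\in\{0,1\}\}+d\,\one\{Z\le0\}-1,\\
V_B\one\{Z\in\{-1,0\}\}&\le V_A+(d+1)\one\{Z\in\{-1,0\}\}.
\end{align*}
Take expectations, use $G_s\ge cT_s$, and divide by $\sqrt n$. In the limit, these inequalities give~\eqref{eq:b} and~\eqref{eq:c}.

For~\eqref{eq:a}, we first note that for any events $E_n$,
\begin{equation}\label{eq:tail}
\Pb(E_n)\to x\quad\text{implies}\quad\limsup\E[S\one_{E_n}]\le I(x).
\end{equation}
If $0<x<1$, take $z=\Phi^{-1}(1-x)$. Then $\E[S\one_{E_n}]\le z\Pb(E_n)+\E[(S-z)^+]$, and the right side tends to $zx+(I(x)-zx)$. If $x\in\{0,1\}$, use $\E[S\one_{E_n}]\le\sqrt{\Pb(E_n)(1-\Pb(E_n))}$, which holds because $S$ has mean zero and variance one.

Since $W_A=1-W_B$ and $W_B=\frac12(\one\{Z<0\}+\one\{Z\le0\})$,
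\[
c\sum_s\frac{\theta_sT_s}{\sqrt{n_s}}\le\sum_s\theta_s\E[\xi_sW_s]=\E[SW_B]
=\tfrac12\E[S\one\{Z<0\}]+\tfrac12\E[S\one\{Z\le0\}].
\]
If $t\ne0$, choose $\theta_s=t_s/(\sqrt{p_s}\,\|t\|)$. The left side then tends to $c\|t\|$, and~\eqref{eq:tail} yields~\eqref{eq:a}. If $t=0$, \eqref{eq:a} is trivial.

\medskip\noindent\textbf{Step 2: Every point of $\mathcal K(\lambda)$ comes from a feasible plan.}
A \emph{plan} is a non-negative vector $(a_0,a_1,a_3,x_{-1},x_0,x_1,y_A,y_B)$. In Step~4, $a_j$ will be the probability of an ordinary result with $Z=-j$. The numbers $x_j$ and $y_s$ will measure turnout in rare close races and in rare landslides. Define the following linear functions of the plan:
\begin{gather*}
\ell=a_1+a_3,\qquad u=\ell+a_0,\qquad q=a_0+a_1,\qquad X=x_{-1}+x_0+x_1,\\
\beta=(\ell+u)/2,\qquad t_A=X+y_A,\qquad t_B=\lambda u+X+y_B,\\
2g_A=x_0+x_1,\qquad 2g_B=x_{-1}+x_0+\lambda q,\qquad r_s=2g_s-ct_s .
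\end{gather*}
The \emph{outcome} of the plan is $(\beta,t_A,t_B)$. The plan is \emph{feasible} if
\begin{equation}\label{eq:plan}
u\le1,\qquad q\le2c,\qquad g_s\ge ct_s\ \ (s=A,B),\qquad \|r\|\le\Psi:=\tfrac12[I(\ell)+I(u)].
\end{equation}
It is \emph{strict} if all these inequalities are strict and $\ell>0$.

Fix a point of $\mathcal K(\lambda)$ and a corresponding $\tau$. We may assume that $\lambda\tau\le ct_B$. Otherwise, lower $\tau$ to $ct_B/\lambda$. This preserves~\eqref{eq:b}, and it preserves~\eqref{eq:a} by concavity of $I$. The right side of~\eqref{eq:c} remains at least $2\lambda\tau=2ct_B$, so~\eqref{eq:c} is preserved as well.

Put $u=\beta+\tau$ and $q=\min\{2c,\,u,\,2ct_B/\lambda\}$, omitting the last term if $\lambda=0$. Then $2\tau\le q\le u$. Also $q\ge2cu$, because $u\le1$, $2c<1$ and $t_B\ge\lambda u$. Set
\[
a_0=2\tau,\qquad a_1=q-2\tau,\qquad a_3=u-q,
\]
so that $\ell=\beta-\tau$. Next, let $f_A=2ct_A$ and $f_B=2ct_B-\lambda q\ge0$, and set
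\[
x_0=\min\{f_A,f_B\},\qquad x_1=f_A-x_0,\qquad x_{-1}=f_B-x_0 .
\]
Then $X=\max\{f_A,f_B\}$. We claim that $X\le t_A$ and $X\le t_B-\lambda u$. Clearly $f_A\le t_A$, and $f_A\le t_B-\lambda u$ by~\eqref{eq:b}. Either $f_B=0$, or $q=\min\{2c,u\}$ and $f_B\le t_A$ by~\eqref{eq:c}. Finally, since $q\ge2cu$,
\[
t_B-\lambda u-f_B=(1-2c)t_B-\lambda(u-q)\ge(1-2c)(t_B-\lambda u)\ge0 .
\]
We can therefore set $y_A=t_A-X$ and $y_B=t_B-\lambda u-X$. The resulting plan has the required outcome. It satisfies $g_s=r_s=ct_s$, so it is feasible by~\eqref{eq:a}.

\medskip\noindent\textbf{Step 3: Feasible plans are limits of strict plans.}
Consider the plan with $a_1=x_0=\eta>0$ and all other entries zero. It has $\ell=u=q=\eta$, $g_s=t_s/2>ct_s$, $\|r\|=O(\eta)$ and $\Psi=I(\eta)$. Since $I(\eta)/\eta\to\infty$ as $\eta\to0$, it is strict for small $\eta$. Now $\|r\|$ is convex in the plan and $\Psi$ is concave. Mixing any feasible plan with a positive weight of this one therefore gives a strict plan, which proves the claim.

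\medskip\noindent\textbf{Step 4: Every strict plan is implemented in the limit.}
Fix a strict plan. Then $r_s>0$. Let $\theta_s=r_s/(\sqrt{p_s}\,\|r\|)$, $U=1-\Phi(S)$ and $k=\lfloor n^{3/4}\rfloor$, where the mediator computes $S$ from the reports. Let $F$ be the event that there are at least $n_s/2$ reports for each $s$. Note that $\Pb(F)\to1$.

Outside $F$, the mediator calls nobody. On $F$, it first runs the following lottery, independently of the reports.
\begin{center}
\begin{tabular}{l|c|c|c}
 & probability & $(V_A,V_B)$ & $Z$\\\hline
close race, $j\in\{-1,0,1\}$ & $x_j\sqrt n/k$ & $(k,\,k+d-j)$ & $j$\\
landslide for $A$ & $y_A\sqrt n/k$ & $(k,0)$ & $d+k$\\
landslide for $B$ & $y_B\sqrt n/k$ & $(0,k)$ & $d-k$
\end{tabular}
\end{center}
With the remaining probability, which tends to one, it proceeds as follows.
\begin{itemize}
\item If $U<\ell$, it chooses $(0,d+1)$ with probability $a_1/\ell$ and $(0,d+3)$ with probability $a_3/\ell$.
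\item If $\ell\le U<u$, it chooses $(0,d)$.
\item If $U\ge u$, it chooses $(3,0)$.
\end{itemize}
For large $n$ there are enough reports for all these calls, and $|Z|\ne2$ on $F$. Since $U$ is asymptotically uniform on $[0,1]$,
\begin{gather*}
\E[W_B]\to\beta,\qquad T_s/\sqrt n\to t_s,\qquad G_s/\sqrt n\to g_s>ct_s,\\
\Pb(Z\in\{-1,0\})\to q<2c,\qquad \Pb(Z\in\{0,1\})\to a_0<2c .
\end{gather*}
We also have $\E[(N_s-V_s)\one_E]/n_s\le\Pb(E)+\E|N_s/n_s-1|$ and $T_s/n_s\to0$. Hence~\eqref{eq:suf2} holds for large $n$.

Outside an event of vanishing probability, $W_B=\frac12(\one\{U<\ell\}+\one\{U<u\})$. By the normal limit and uniform integrability, for $0<x<1$,
\[
\E[\xi_B\one\{U<x\}]\to\theta_BI(x),\qquad \E[\xi_A\one\{U<x\}]\to-\theta_AI(x).
\]
It follows that, for both $s$,
\[
\frac{J_s}{\sqrt n}=\sqrt{p_s}\,\E[\xi_sW_s]\to\sqrt{p_s}\,\theta_s\Psi=\frac{\Psi}{\|r\|}\,r_s>r_s=\lim\frac{2G_s-cT_s}{\sqrt n}.
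\]
Thus~\eqref{eq:suf1} also holds for large $n$. By Lemma~\ref{lem:IC}(ii), the mediator is a communication equilibrium. Its triple converges to the outcome of the plan.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:turnout}]
For $\lambda=0$, the variable $\tau$ appears only in~\eqref{eq:a}, whose right side is largest at $\tau=0$. This gives the stated set, which contains $(\beta,0,0)$ for every $\beta$. The largest possible value of $\|t\|$ is $1/(c\sqrt{2\pi})$. It is available at $\beta=1/2$ for every ratio $t_B/t_A\in[2c,1/(2c)]$.

The quotient $(t_A+t_B)/\|t\|$ is the cosine of the angle between $(t_A/\sqrt{p_A},t_B/\sqrt{p_B})$ and $(\sqrt{p_A},\sqrt{p_B})$. It equals one at $t_B/t_A=p_B/p_A<1$ and decreases for larger ratios. The best admissible ratio is therefore $\max\{2c,p_B/p_A\}$, which yields $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lead}]
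Let $\lambda<\infty$ and $d_n\ge0$. On $\mathcal K(\lambda)$, inequalities~\eqref{eq:b} and~\eqref{eq:a} and the concavity of $I$ give
\[
c\lambda\beta/\sqrt{p_B}\le ct_B/\sqrt{p_B}\le c\|t\|\le I(\beta).
\]
Hence $\beta\le b^*:=b(c\lambda/\sqrt{p_B})$. Conversely, $(b^*,0,\lambda b^*)$ satisfies~\eqref{eq:a}--\eqref{eq:c} with $\tau=0$. The claim follows from Theorem~\ref{thm:main}.

If $d_n<0$ along a subsequence, then $\lambda=0$. The proof of Theorem~\ref{thm:main} does not use $p_A>p_B$, so we may exchange the two alternatives along this subsequence. Since $(0,0,0)\in\mathcal K(0)$, there are equilibria in which the winning probability of $A$ tends to zero. Finally, the case $\lambda=\infty$ follows from Proposition~\ref{prop:finite}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AV}]
The lead $D$ has mean $\delta N_1$ and variance at most $N_1$. By Chebyshev's inequality, $D/\sqrt n\to\delta\nu$ in probability, also when $\nu=\infty$. Corollary~\ref{cor:lead} holds for every sequence of leads with this limit. Hence $\bar\beta_n(D)\to b(c\delta\nu/\sqrt{p_B})$ in probability, and bounded convergence completes the proof.
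\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Let $m=m_0+m_1$ and $N=N_A+N_B$. Choose $\delta'$ with $1/(cm_1)<\delta'<\delta$, and let
\[
H=\{N\ge n/2\ \text{ and }\ N_A-N_B\ge\delta'N\}.
\]
By Chernoff's bound for Poisson variables, $\Pb(H^c)$ is exponentially small in $n$. The Cauchy--Schwarz inequality then gives $\E[N\one_{H^c}]\to0$. We claim that there is $\eta>0$ such that, for all large $n$,
\begin{equation}\label{eq:gap}
\Delta_s\le c-\eta\quad\text{on }H,\text{ whatever votes are cast in Step 1.}
\end{equation}

Fix a population in $H$, the votes in Step~1, and a voter $i$ of type $s$. If $V_A-V_B>m+1$, then $A$ wins whether or not $i$ votes, and $\Delta_s=0$. Otherwise, supporters of $A$ outnumber supporters of $B$ among the abstainers by at least $\delta'N-m-1$. Put the abstainers in uniformly random order, so that the group consists of the first $M$ of them. Let $R_j$ be the lead of $A$ among the first $j$.

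Bertrand's ballot theorem states the following. If $v$ votes for $A$ and $v'<v$ votes for $B$ are counted in random order, then $A$ is strictly ahead throughout with probability $(v-v')/(v+v')$. We apply it to the abstainers who remain after the first $j\le m$. Whatever these first $j$ are, the sequence $R$ never returns to the value $R_j$ with conditional probability at least
\[
\frac{\delta'N-2m-1}{N}\ge\delta_n:=\delta'-\frac{4m+2}{n}.
\]
The expected number of indices $j\le m$ at which $R_j$ equals a given integer $z$ is thus at most $\sum_{l\ge0}(1-\delta_n)^l=1/\delta_n$. Since $M$ is independent of the order and uniform on $m_1$ values, $\Pb(R_M=z)\le1/(m_1\delta_n)$ for every $z$.

If $i$ abstains, insert her at a uniformly random position in the order. There are at least $\delta'n/2-m$ positions, so she is among the first $M$ with probability $O(1/n)$. If she is not, the group is unchanged. Her abstention then lowers the winning probability of $s$ by $1/2$ for two values of $R_M$, and has no effect for all others. Hence
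\[
\Delta_s\le\frac1{m_1\delta_n}+O(1/n).
\]
This proves~\eqref{eq:gap}, because $1/(m_1\delta')<c$.

Since $\Delta_s\le1$ always, \eqref{eq:obedient} and~\eqref{eq:gap} imply $\eta\,\E[V_s\one_H]\le\E[N\one_{H^c}]$. Therefore
\[
\E[V_s]\le(1+1/\eta)\,\E[N\one_{H^c}]\to0,
\]
uniformly over obedient distributions.

If nobody votes in Step~1, the group is a uniform sample of the whole electorate. So $\Pb(B\text{ wins})$ is at most $\E[V_A+V_B]$ plus the unconditional probability that such a sample lacks a strict majority for $A$. Given $M$ and $N\ge m$, the types in such a sample are independent with probabilities $p_A$ and $p_B$. By Hoeffding's inequality, the latter probability is at most $\Pb(N<m)+e^{-m_0\delta^2/2}\le\varepsilon+o(1)$.
\end{proof}

\section*{Appendix B}

\subsection*{Electorates of known size}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
A citizen who reports $s$ faces the distribution of outcomes conditional on her being of type $s$. By symmetry among citizens, \eqref{eq:beliefs} remains valid. So do the payoffs~\eqref{eq:honest} and~\eqref{eq:liar} and the last two inequalities in~\eqref{eq:nec}. Since $N_A+N_B=n$,
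\[
J_A=J_B=:J=\sqrt{np_Ap_B}\;\E[SW_B],\qquad\text{where now } S=\frac{N_B-n_B}{\sqrt{np_Ap_B}} .
\]
This $S$ has mean zero and variance one and is asymptotically normal.

A citizen of type $A$ must not gain by reporting $B$ and abstaining. Hence
\[
\frac{J-cT_A}{n_A}\ge\frac{G_B-J}{n_B}\ge\frac{cT_B-J}{n_B},
\]
which gives $J\ge c(p_BT_A+p_AT_B)$. It follows that $T_s=O(\sqrt n)$ and, by~\eqref{eq:tail}, that~\eqref{eq:a} holds with $\|\cdot\|'$. The rest of Step~1 in the proof of Theorem~\ref{thm:main} is unchanged. Steps~2 and~3 are valid for any norm.

In Step~4, use the same mediator with the new $S$. For large $n$, we obtain $G_s\ge cT_s$ and~\eqref{eq:suf2} as before. Honest citizens therefore obey, and~\eqref{eq:liarmax} bounds the payoff from a false report. Put $Q_s=2G_s-cT_s\ge cT_s$. For a strict plan,
\[
J/\sqrt n\to\sqrt{p_Ap_B}\,\Psi>p_Br_A+p_Ar_B,
\]
so $J\ge p_BQ_A+p_AQ_B$ for large $n$. This implies
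\[
\frac{Q_s-J}{n_s}\le\frac{J-Q_{s'}}{n_{s'}}\le\frac{J-cT_{s'}}{n_{s'}},
\]
and neither type gains by lying.
\end{proof}

\subsection*{Private costs}

\begin{proof}[Proof of Proposition~\ref{prop:costs}]
Let $P_i$ be the probability that $A$ wins and $\alpha_i$ the probability that $i$ votes, both conditional on the type and cost of $i$. Fix a strategy of $i$ that ignores her type and cost and never votes. Let $P_i^0$ be the probability that $A$ wins if she deviates to it. By independence, $P_i^0$ is a constant.

Put $Y_i=P_i-P_i^0$. In equilibrium, $Y_i\ge c_i\alpha_i$ if $i$ is of type $A$, and $Y_i\le-c_i\alpha_i$ if she is of type $B$. By the Cauchy--Schwarz inequality on each of these two events,
\[
-\sqrt{p_B\E[Y_i^2]}\le\E[Y_i]\le\sqrt{p_A\E[Y_i^2]}.
\]
Hence $\operatorname{Var}(P_i)=\operatorname{Var}(Y_i)\ge p_B\E[Y_i^2]\ge p_B\E[c_i^2\alpha_i^2]$.

The variables $P_i-\E[P_i]$ are the projections of the centered indicator of a win for $A$ on mutually orthogonal subspaces. So $\sum_i\operatorname{Var}(P_i)\le1/4$, and $\sum_i\E[c_i^2\alpha_i^2]\le1/(4p_B)$. A further application of the Cauchy--Schwarz inequality gives
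\[
\sum_i\E[\alpha_i\one\{c_i>x\}]\le\sqrt{\frac{1}{4p_B}}\,\sqrt{n\,\E[c_i^{-2}\one\{c_i>x\}]}.
\]
Citizens with $c_i\le x$ contribute at most $n\Pb(c_i\le x)$, which proves the bound. For the last two claims, let $n\to\infty$ and then $x\to0$, or take $x$ below the smallest cost.
\end{proof}

\subsection*{Aggregate uncertainty}

\begin{proof}[Proof of Proposition~\ref{prop:aggregate}]
The variables $N_s$ are independent, with means $n_s$ and variances $n^2p_s/\tilde n$. We now let $\xi_s=(N_s-n_s)\sqrt{\tilde n}/(n\sqrt{p_s})$. Write $N_s-n_s$ as the sum of $n_s(\Gamma_s-1)$ and $N_s-n_s\Gamma_s$. After standardization, these two terms converge jointly to independent normal variables, because $h\to\infty$, $n\to\infty$ and $\Gamma_s\to1$ in probability. So $\xi_s$ is again asymptotically standard normal, and $N_s/n_s\to1$ in $L^2$.

A citizen of type $s$ assigns probability $L_s(\bk)\Pb(\bN=\bk)$ to the numbers of other citizens being $\bk=(k_A,k_B)$, where
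\[
L_s(\bk)=\E[\Gamma_s\mid\bN=\bk]=\frac{hp_s+k_s}{(h+n)p_s}.
\]
We have $|L_s(\bN)-1|\le|N_s/n_s-1|$, so $L_s(\bN)\to1$ in $L^2$. The Poisson identity, applied conditionally on $(\Gamma_A,\Gamma_B)$, and a direct calculation give
\begin{equation}\label{eq:gamma}
n_s\E[L_s(\bN)f(\bN+e_s)]=\E[N_sf(\bN)],\qquad N_s-n_sL_s(\bN)=\sqrt{\tilde np_s}\,\xi_s .
\end{equation}
By the first identity, \eqref{eq:beliefs} remains valid for honest citizens. We measure payoffs relative to silence and abstention, which yields $\E[L_s(\bN)W_s]$ to type $s$. By the second identity, honest and obedient behavior yields $(\tilde J_s-cT_s)/n_s$, where
\[
\tilde J_s=\sqrt{\tilde np_s}\;\E[\xi_sW_s].
\]
Thus~\eqref{eq:nec} holds with $\tilde J_s$ in place of $J_s$, and Step~1 of the proof of Theorem~\ref{thm:main} applies with the scale $\sqrt{\tilde n}$. Steps~2 and~3 do not involve the distribution of $\bN$.

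In Step~4, take $k=\lfloor\tilde n^{3/4}\rfloor$ and replace $\sqrt n$ by $\sqrt{\tilde n}$ in the lottery. Keep the event $F$. All limits computed there hold with the new scale and with $\tilde J_s$. For large $n$, honest citizens therefore obey and obtain a non-negative payoff. Silent citizens abstain, because $\E[L_s(\bN)\one_E]=\Pb(E)+o(1)$.

It remains to consider a citizen of type $s'$ who reports $s$. By~\eqref{eq:gamma}, the probability that she assigns to a vector $\bk$ of reports in $F$, including her own, is that assigned by an honest citizen of type $s$ multiplied by
\[
\Lambda(\bk)=L_{s'}(\bk)/L_s(\bk-e_s).
\]
On $F$ the denominator is at least $1/3$ for large $n$, so $(\Lambda(\bN)-1)\one_F\to0$ in $L^2$. This has three consequences.

First, her beliefs differ from those of an honest citizen of type $s$ by $o(1)$ in total variation. She is called with vanishing probability, and the limits of $\Pb(E)$ are strictly below $2c$. Hence she abstains when not called.

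Second, the mediator satisfies $\E[V_s\mid\bN]\le C\sqrt{\tilde n}\,\one_F$ for a constant $C$. Her expectations of the gains and costs that arise when she is called thus differ from those in the proof of Lemma~\ref{lem:IC} by $o(\sqrt{\tilde n})/n_s$. Compared with the result that an obedient vote for $s$ would produce, abstaining or voting for $s'$ gains her at most $(2G_s-cT_s+o(\sqrt{\tilde n}))/n_s$, net of her cost.

Third, let $w$ be the value of $W_s$ when nobody is called, so that $W_s-w$ vanishes outside $F$. By~\eqref{eq:gamma}, she believes that an additional obedient report for $s$ raises the winning probability of $s$ by
\[
\frac1{n_s}\E\Big[\one_F\,\Lambda(\bN)\big(N_s-n_sL_s(\bN-e_s)\big)(W_s-w)\Big].
\]
Here $N_s-n_sL_s(\bN-e_s)=\sqrt{\tilde np_s}\,\xi_s+n/(h+n)$. By the Cauchy--Schwarz inequality and $\E[\xi_s]=0$, the expression equals $(\tilde J_s+o(\sqrt{\tilde n}))/n_s$.

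Her payoff from lying is therefore at most $(2G_s-cT_s-\tilde J_s+o(\sqrt{\tilde n}))/n_s$. For a strict plan this is negative when $n$ and $h$ are large. This proves the analogue of Theorem~\ref{thm:main}. The two corollaries follow as before, except that for $\lambda=\infty$ we use $cd\beta\le cT_B\le\tilde J_B\le\sqrt{\tilde n}$.
\end{proof}

\end{document}
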